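\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bcirc}{\operatorname{bcirc}}

\title{The Tensor Hoffman Constant Is Generically\\ Bounded or Exponential in the Tube Length}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor randomized Kaczmarz methods TRK-L and TRK-LB solve linear feasibility problems under the t-product at a rate set by a tensor Hoffman constant. We ask how this constant, maximized over right-hand sides, behaves when the convolution kernel is fixed and the tube length $n$ grows. For an open set of kernels of full measure, we prove that it either stays bounded or grows at least exponentially in $n$. Unless the equalities alone determine the solution, the alternative is decided by one small matrix, the sum of the frontal slices. The constant is bounded exactly when the homogeneous system of that matrix is strictly feasible, and in that case we find the sharp power $3/2$ of the inverse feasibility margin. The methods accordingly need either a bounded or an exponential number of iterations to halve the error. For Gaussian kernels, the probability of each alternative is given by Wendel's formula. We also give an explicit exponential lower bound for image deblurring with bounded noise.
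\end{abstract}

\section{Introduction}
A linear system under the tensor t-product \cite{KM} is a system of periodic convolutions along the third mode. In imaging and signal processing, the convolution kernel is usually short and fixed by the instrument, while the tube length $n$ is set by the data. A $5\times5$ blur, for example, has five nonzero frontal slices however wide the image is. One would like the number of iterations of a solver to be independent of $n$. For equations, the Fourier transform shows whether this is so, because it splits the system into $n$ small ones. Entrywise inequalities do not split in this way, and they behave quite differently.

\subsection{Randomized Kaczmarz and the tensor Hoffman constant}
Strohmer and Vershynin \cite{SV} proved that the randomized Kaczmarz method for equations converges linearly in expectation. Leventhal and Lewis \cite{LL} extended this to inequalities, with Hoffman's constant \cite{Hof} in place of the reciprocal of the smallest singular value. Versions for t-product equations appear in \cite{MM,CQ}. Zhang, Haddock and Needell \cite{ZHN} treated the feasibility problem
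\begin{equation}\label{eq:sys}
\begin{cases}
\A_{i::}*\X\le\B_{i::} & (i\in I_\le),\\
\A_{i::}*\X=\B_{i::} & (i\in I_=),
\end{cases}
\end{equation}
where $\A\in\R^{m\times l\times n}$, $\X\in\R^{l\times p\times n}$ and $\B\in\R^{m\times p\times n}$. Suppose that the feasible region $\Omega$ is nonempty. Their \emph{tensor Hoffman constant} is the least $\gamma$ such that
\[
\dist(\X,\Omega)\le\gamma\norm{c_T(\A*\X-\B)}_F\quad\text{for all }\X,
\]
where $c_T$ takes positive parts in the rows $I_\le$ and leaves the rows $I_=$ unchanged. They introduced the method TRK-L for \eqref{eq:sys}, and the method TRK-LB for equalities with bounds $\X\le\tilde\B$.

Fix a \emph{kernel} $A=(A_0,\dots,A_d)$ of $m\times l$ matrices, with $d\ge1$ and \emph{symbol} $A(z)=\sum_{r=0}^dA_rz^r$. For $n>d$, let $\A$ have the frontal slices $A_0,\dots,A_d,0,\dots,0$. With a step coefficient $\alpha\in(0,2)$, the guarantees of \cite[Theorems 4.5 and 6.1]{ZHN} give
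\begin{equation}\label{eq:rate}
\mathbb E\big[\dist(\X^{k+1},\Omega)^2\,\big|\,\X^k\big]\le
\left(1-\frac{\alpha(2-\alpha)}{(d+1)\,\gamma^2\norm{\A}_F^2}\right)\dist(\X^k,\Omega)^2
\end{equation}
for both methods; see Section~\ref{sec:iter}. In this factor, only $\gamma$ can depend on $n$. We therefore study
\[
H_n(A):=\sup\{\gamma:\ \B\text{ is a right-hand side for which }\Omega\ne\emptyset\}.
\]

\subsection{Hoffman constants of structured systems}
The Hoffman constant of a matrix, uniform in the right-hand side, has exact descriptions as a maximum over subsets of rows \cite{GHR,KT,PVZ}. For \eqref{eq:sys} there are exponentially many subsets, and most of them destroy the circulant structure. Pe\~na, Vera and Zuluaga \cite[Corollary 1]{PVZ} show that one subset suffices when the homogeneous inequalities are strictly feasible. This leaves a minimization over a cone whose dimension grows with $n$.

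Exponential lower bounds on related condition measures are known for particular sparse families. Examples are the chain of inequalities of Dunagan, Spielman and Teng \cite{DST}, and the Ben-Tal--Nemirovski approximation of the disk, whose circuit imbalance was recently bounded by Bondar and Vavasis \cite{BV}. Circuit imbalances \cite{ENV} allow multipliers of either sign, whereas inequalities allow only nonnegative ones. This restriction is the source of both our upper bound and the difficulty of our lower bound. We know of no earlier result that determines the behavior of $H_n(A)$ for general kernels.

\subsection{Contributions}
Write $m_==|I_=|$ and $m_\le=|I_\le|$, and let $A_=(z)$ and $A_\le(z)$ be the corresponding rows of the symbol. The matrix $A(1)=A_0+\dots+A_d$ is the Fourier slice of frequency zero. Consider the condition
\begin{equation}\label{eq:Z}
A_=(1)x=0,\qquad A_\le(1)x<0\qquad\text{for some }x\in\R^l.\tag{Z}
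\end{equation}
Our main result, Theorem~\ref{thm:main}, states that on an open set of kernels of full measure,
\[
\begin{cases}
\sup_nH_n(A)<\infty & \text{if $m_=\ge l$ or \eqref{eq:Z} holds},\\
H_n(A)\ge e^{cn}\ \text{ for some $c>0$ and all large $n$} & \text{otherwise}.
\end{cases}
\]
It holds for all dimensions and kernel lengths, both for general systems and for the bound-constrained systems of TRK-LB. Thus a linear program in $l$ variables decides between the two alternatives, and polynomial growth occurs only on a null set.

Under \eqref{eq:Z} we give an explicit bound with the sharp dependence on the feasibility margin (Theorem~\ref{thm:upper}). We show that the worst-case number of iterations needed to halve the error is of order $\gamma^2$ (Theorem~\ref{thm:iter}), so the dichotomy is a property of the methods themselves. For Gaussian kernels we compute the probability of each alternative, which has a threshold at $m_\le=2(l-m_=)$ (Corollary~\ref{cor:wendel}).

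The main work is in the lower bound. We construct a nonnegative dependency among the constraints that decays exponentially along the tubes and contains no finite nonnegative dependency. Its tail is found by running a greedy recursion forward and backward and showing that the two runs cannot agree.

\subsection{Organization}
Section~\ref{sec:prelim} recalls the dual description of Hoffman constants. Sections~\ref{sec:upper} and \ref{sec:lower} prove the upper and lower bounds, and Section~\ref{sec:main} combines them. Section~\ref{sec:iter} turns them into iteration counts. Section~\ref{sec:blur} treats deblurring, and Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}
Vector norms are Euclidean, and matrix norms are spectral unless marked otherwise. The squared distance and the squared residual in \eqref{eq:sys} are sums over the $p$ lateral slices. Hence $H_n$ does not depend on $p$, and we take $p=1$. The system then has the matrix $M=\bcirc(\A)$, which acts on sequences indexed by $\Z_n$ through $(Mx)_t=\sum_rA_rx_{t-r}$. We will mostly use $M^T$, so we relabel $t\mapsto-t$ once and for all. Then
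\[
(M^Tv)_t=\sum_{r=0}^dA_r^Tv_{t-r}.
\]
Identifying a sequence $v$ with $\sum_tv_tz^t$, we see that $M^T$ is multiplication by $A(z)^T$ modulo $z^n-1$. Put $\Lambda=\sum_r\norm{A_r}$, so that $\norm M\le\Lambda$.

For a feasible right-hand side $b$, let $r(x)=c_T(Mx-b)$, and let $\gamma(M,b)$ be the Hoffman constant. Let $K$ be the cone of multiplier vectors that are nonnegative on the inequality rows. For $v\in K$, let $R(v)$ consist of all equality rows of $M$ and the inequality rows on which $v$ is positive. The next lemma is a form of the characterizations in \cite{GHR,KT,PVZ}, and we include its short proof.

\begin{lem}\label{lem:dual}
\leavevmode
\begin{enumerate}
\item[(a)] If $\norm v\le h\norm{M^Tv}$ for all $v\in K$, then $\gamma(M,b)\le h$. In all cases, $\gamma(M,b)\le\max\norm{N^{-1}}$, where $N$ ranges over the nonsingular square submatrices of $M$.
\item[(b)] Let $0\ne v\in K$. If the rows $R(v)$ are linearly independent and are exactly the active rows at some feasible point, then $\gamma(M,b)\ge\norm v/\norm{M^Tv}$.
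\item[(c)] Let $0\ne v\in K$. If no nonzero $u\in K$ satisfies $R(u)\subseteq R(v)$ and $M^Tu=0$, then $\gamma(M,b)\ge\norm v/\norm{M^Tv}$ for some feasible $b$ with entries in $\{0,1\}$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Let $\bar x$ be the projection of $x$ onto $\Omega$. Then $x-\bar x=M^Tv$ for some $v\in K$ supported on rows active at $\bar x$. Therefore
\[
\norm{x-\bar x}^2=\langle v,Mx-b\rangle\le\norm v\norm{r(x)},
\]
which gives the first claim. If $v$ is chosen with minimal support, the rows in its support are independent. They contain a nonsingular square submatrix $N$ with $\norm v\le\norm{N^{-1}}\norm{M^Tv}$, which gives the second claim.

(b) Let $x^*$ be the feasible point, and choose $\xi$ with $M\xi=v$ on the rows $R(v)$. For small $\tau>0$, the point $x=x^*+\tau\xi$ has $r(x)=\tau v$. Every $y\in\Omega$ satisfies $\langle M^Tv,x-y\rangle\ge\tau\norm v^2$. Thus $\dist(x,\Omega)\ge\tau\norm v^2/\norm{M^Tv}$.

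(c) The polyhedron $\{u\in K:R(u)\subseteq R(v),\ M^Tu=M^Tv\}$ contains $v$ and has trivial recession cone. It is therefore a polytope, and it has a vertex $u$ with $\norm u\ge\norm v$. The rows $R(u)$ are independent, since otherwise $u$ could be moved in two opposite directions. Put $b=0$ on $R(u)$ and $b=1$ elsewhere, and apply (b) to $u$ with $x^*=0$.
\end{proof}

We also use two classical theorems. \emph{P\'olya's theorem} \cite{Pol} says that if a real polynomial $w$ of degree $D$ is positive on $[0,\infty)$, then all $N+D+1$ coefficients of $(1+z)^Nw(z)$ are positive for every large $N$. \emph{Pringsheim's theorem} \cite[Theorem IV.6]{FS} says that a power series with nonnegative coefficients and radius of convergence $\rho\in(0,\infty)$ is singular at $z=\rho$.

\section{A Uniform Bound from the Zero Frequency}\label{sec:upper}
Define
\[
\mu=\min\{\norm{A(1)^Ty}:y\in\R^m,\ y_\le\ge0,\ \norm y=1\},\qquad
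\sigma=\min_{|z|=1}\ \min_{y\in\mathbb C^{m_=},\,\norm y=1}\norm{A_=(z)^Ty},
\]
with $\sigma=\infty$ if there are no equalities. If $\sigma>0$, then \eqref{eq:Z} implies $\mu>0$. Indeed, if $A(1)^Ty=0$ and $y_\le\ge0$, then pairing with the vector $x$ of \eqref{eq:Z} gives $y_\le=0$, and then $y_==0$.

The next theorem makes no rank assumption on the inequality rows at nonzero frequencies. Its mechanism is that a nonnegative sequence keeps a fixed share of its energy near frequency zero. This is the idea behind Wiener's theorem on functions with nonnegative Fourier coefficients; see \cite{Sha}.

\begin{thm}\label{thm:upper}
Suppose that $\mu>0$ and $\sigma>0$, and put $\kappa=1+\Lambda/\sigma$. Then for all $n>d$,
\[
\frac1\mu\le H_n(A)\le\frac{22\,\kappa^{5/2}\sqrt{d\Lambda}}{\mu^{3/2}}.
\]
The exponent $3/2$ cannot be lowered, even when $d=1$, $l=2$, $m=3$ and there are no equalities.
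\end{thm}
\begin{proof}
By Parseval's identity, every sequence $y$ on $\Z_n$ satisfies $\sigma\norm{y_=}\le\norm{M^Ty}+\Lambda\norm{y_\le}$ when equalities are present. In all cases, then,
\begin{equation}\label{eq:elim}
\norm y\le\kappa\left(\norm{y_\le}+\norm{M^Ty}/\Lambda\right).
\end{equation}
Put $\eta=\mu/(2\kappa\Lambda)\le1/2$, and define $\theta\in(0,1)$ by $\theta^{-d}=1+\eta$. The weights $\varphi_j=\frac{1-\theta}{1+\theta}\theta^{|j|}$, $j\in\Z$, sum to one. They satisfy $|\varphi_{j-r}-\varphi_j|\le\eta\varphi_j$ for $0\le r\le d$, and
\[
\sum_j\varphi_j^2=\frac{(1-\theta)(1+\theta^2)}{(1+\theta)^3}\ge\frac{1-\theta}4\ge\frac{1-\theta^d}{4d}\ge\frac\eta{6d}.
\]

Let $v\in K$ and $\varepsilon=\norm{M^Tv}$. Let $S$ be the cyclic shift, and set $u=\sum_j\varphi_jS^jv\in K$. Since $M^T$ commutes with $S$, we have $\norm{M^Tu}\le\varepsilon$. Since $v_\le\ge0$, all inner products $\langle S^iv_\le,S^jv_\le\rangle$ are nonnegative, and $|(S^r-I)u_\le|\le\eta u_\le$ entrywise. Consequently,
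\begin{equation}\label{eq:smooth}
\norm{u}^2\ge\frac\eta{6d}\norm{v_\le}^2,\qquad\norm{(S^r-I)u_\le}\le\eta\norm u\quad(0\le r\le d).
\end{equation}
Applying \eqref{eq:elim} to $(S^r-I)u$ gives $\norm{(S^r-I)u}\le\kappa(\eta\norm u+2\varepsilon/\Lambda)$.

The sequence $(A(1)^Tu_t)_t$ equals $M^Tu-\sum_rA_r^T(S^r-I)u$. By the definition of $\mu$, applied at each $t$,
\[
\mu\norm u\le\varepsilon+\kappa\Lambda\eta\norm u+2\kappa\varepsilon\le\frac\mu2\norm u+3\kappa\varepsilon.
\]
Hence $\norm u\le6\kappa\varepsilon/\mu$. Now \eqref{eq:elim}, \eqref{eq:smooth} and $\mu\le\Lambda$ yield
\[
\norm v\le\kappa\left(\sqrt{\frac{12\kappa d\Lambda}\mu}\,\frac{6\kappa}\mu+\frac1\Lambda\right)\varepsilon
\le\frac{22\,\kappa^{5/2}\sqrt{d\Lambda}}{\mu^{3/2}}\,\varepsilon.
\]
The upper bound follows from Lemma~\ref{lem:dual}(a). This inequality also shows that Lemma~\ref{lem:dual}(c) applies to every nonzero $v\in K$. Constant sequences then give $H_n\ge1/\mu$.

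For sharpness, let $0<\delta<1$ and take
\[
A(z)=\begin{pmatrix}\delta&1\\0&-1\\(1+\delta)z-1&0\end{pmatrix},\qquad
v(z)=\left(1,\ 1,\ \frac\delta{1-(1-\delta)z}\right)^T.
\]
Here $\Lambda\le4$ and $A(1)^Ty=(\delta(y_1+y_3),\,y_1-y_2)^T$. For $y\ge0$ we have $\norm y\le2(y_1+y_3)+|y_1-y_2|$, so $\delta/3\le\mu\le\delta$. The series $v$ has nonnegative coefficients and norm at least $1$. The series $A(z)^Tv(z)=(2\delta^2z/(1-(1-\delta)z),\,0)^T$ has norm at most $2\delta^{3/2}$. Truncating $v$ gives $\liminf_nH_n\ge\frac12\delta^{-3/2}\ge\frac12(3\mu)^{-3/2}$.
\end{proof}

\section{An Exponential Bound from Decaying Multipliers}\label{sec:lower}
In this section $m_=<l<m$. Choose $I\subseteq I_\le$ with $|I|=l+1-m_=\ge2$. The rows $I_=\cup I$ of $A(z)$ form an $(l+1)\times l$ matrix. Let $w_i(z)$ be its signed maximal minor with row $i$ deleted, and put $w_i=0$ for the other rows of $A$. Then $A(z)^Tw(z)=0$. Write $w_i(z)=\sum_rw_{i,r}z^r$. We impose two nondegeneracy conditions on the polynomials $w_i$ with $i\in I$.
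\begin{enumerate}
\item[(W1)] They have a common degree $D\ge1$, are pairwise coprime, have only simple roots, and do not vanish at $0$ or $1$.
\item[(W2)] The numbers $\beta_i=w_{i,D-1}/w_{i,D}$ are distinct.
\end{enumerate}
\emph{Throughout this section we assume (W1), (W2), and $w_i(1)>0$ for all $i\in I$.} Section~\ref{sec:main} shows that such a set $I$ exists generically when \eqref{eq:Z} fails.

For a real sequence $q$ on $\Z$, write $(qw_i)_t=\sum_rw_{i,r}q_{t-r}$. Call $q$ \emph{admissible} if $(qw_i)_t\ge0$ for all $i\in I$ and $t\in\Z$. Put
\[
J(q)=\{(i,t)\in I\times\Z:(qw_i)_t\ne0\}.
\]
A \emph{certificate} is a nonzero admissible sequence $q$ with two properties: $|q_t|\le C\theta^{|t|}$ for some $C$ and some $\theta<1$, and no nonzero finitely supported admissible $q'$ has $J(q')\subseteq J(q)$.

\begin{lem}\label{lem:trunc}
If a certificate exists, there is $c>0$ such that, for every large $n$, some feasible right-hand side with entries in $\{0,1\}$ has $\gamma\ge e^{cn}$.
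\end{lem}
\begin{proof}
Let $v=qw$. Then $A(z)^Tv(z)=0$, and $v\ne0$ by B\'ezout's identity for two of the coprime $w_i$. Let $v^N$ be the restriction of $v$ to $|t|\le N:=\lfloor n/4\rfloor$, regarded as a sequence on $\Z_n$. Then $v^N\in K$, $\norm{v^N}\to\norm v$, and $\norm{M^Tv^N}=O(\theta^N)$. It remains to check the hypothesis of Lemma~\ref{lem:dual}(c).

Suppose that $u\in K$, $R(u)\subseteq R(v^N)$ and $M^Tu=0$. Each $w_i$ with $i\in I$ is, up to sign, the determinant of a matrix containing all the rows of $A_=(z)$. These determinants have no common root, so $A_=(z)$ has full row rank at every complex $z$. By the Smith normal form it has a polynomial right inverse $Y(z)$. Thus
\[
u_==-Y(z)^TA_\le(z)^Tu_\le\pmod{z^n-1},
\]
and $u$ is supported in $[-N,N+d+\deg Y]$. (If there are no equalities, the support is already in $[-N,N]$.)

For large $n$, no wraparound occurs in $M^Tu$. So $u$ lifts to a finitely supported sequence on $\Z$, carried by the rows $I_=\cup I$, with $A(z)^Tu(z)=0$. These rows have rank $l$ over $\R(z)$, so $u=q'w$ for a rational function $q'$. B\'ezout's identity shows that $q'$ is a Laurent polynomial. It is admissible and $J(q')\subseteq J(q)$. Hence $q'=0$ and $u=0$.
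\end{proof}

\begin{lem}\label{lem:root}
If some $w_i$ with $i\in I$ has a positive root, a certificate exists.
\end{lem}
\begin{proof}
A Laurent polynomial with nonnegative coefficients and a positive root is zero. So there is no nonzero finitely supported admissible sequence at all. For $q_t=\theta^{|t|}$ and every $j\in I$,
\[
(qw_j)_t\ge q_t\Big(w_j(1)-(\theta^{-D}-1)\sum_r|w_{j,r}|\Big).
\]
This is positive when $\theta<1$ is close enough to $1$.
\end{proof}

For the next two lemmas, \emph{assume that no $w_i$ with $i\in I$ has a positive root}. Then $w_{i,0}>0$ and $w_{i,D}>0$. P\'olya's theorem now supplies many finitely supported admissible sequences, and a certificate must avoid all of them. We achieve this with a tail on which enough of the numbers $(qw_i)_t$ vanish, in a periodic pattern.

Fix a period $s$. For $x\in\R^s$, $i\in I$ and $0\le t<s$, let $L_{i,t}(\zeta;x)$ be the coefficient of $z^t$ in the remainder of
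\[
w_i(z)\,(x_0+x_1z+\dots+x_{s-1}z^{s-1})\quad\text{modulo }z^s-\zeta.
\]
This is a linear form in $x$ whose coefficients are polynomials in $\zeta$. For $\zeta>0$, define the \emph{$\zeta$-extension} $q$ of $x$ by $q_{t+js}=\zeta^{-j}x_t$ for $j\in\Z$. Then
\begin{equation}\label{eq:ext}
(qw_i)_{t+js}=\zeta^{-j}L_{i,t}(\zeta;x).
\end{equation}
A \emph{pattern} $E$ of period $s$ is a set of $s$ pairs $(i,t)\in I\times\{0,\dots,s-1\}$. Let $T_E(\zeta)$ be the $s\times s$ matrix of the forms $L_{i,t}$ with $(i,t)\in E$, and put $\Delta_E(\zeta)=\det T_E(\zeta)$.

Let $i_*\in I$ minimize $\beta_i$, and fix any $j_*\in I\setminus\{i_*\}$. The rational function $w_{j_*}/w_{i_*}$ has a pole, but none on $[0,\infty)$. By Pringsheim's theorem, its power series at $0$ has a negative coefficient. Let $s_0\ge1$ be the index of one such coefficient.

\begin{lem}\label{lem:periodic}
There are a period $s\le s_0+1$, a pattern $E$ of period $s$ with $\Delta_E\not\equiv0$, a number $\zeta_*>0$, and a nonzero $x^*\in\ker T_E(\zeta_*)$ whose $\zeta_*$-extension is admissible.
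\end{lem}
\begin{proof}
Multiplying the $w_i$ by positive constants changes neither the $\beta_i$ nor the claim. So assume that $w_{i,0}=1$ for all $i\in I$.

\emph{Step 1: the forward greedy sequence.} Set $g_t=0$ for $t<0$ and $g_0=1$. Define $g_1,g_2,\dots$ successively by
\[
\min_{i\in I}\,(gw_i)_t=0\qquad(t\ge1).
\]
If $(gw_{i_*})_t=0$ for all $1\le t\le s_0$, then $g\equiv1/w_{i_*}$ modulo $z^{s_0+1}$. This would give $(gw_{j_*})_{s_0}<0$, which is impossible. We can therefore fix $s$ with
\begin{equation}\label{eq:greedy}
2\le s\le s_0+1,\qquad(gw_{i_*})_{s-1}>0.
\end{equation}

\emph{Step 2: small $\zeta$.} With $x_0=1$ fixed, define a map $\Phi_\zeta$ of $(x_1,\dots,x_{s-1})\in\R^{s-1}$ by
\[
\Phi_\zeta(x)_t=\min_{i\in I}L_{i,t}(\zeta;x)\qquad(1\le t<s).
\]
At $\zeta=0$, its $t$-th component is $x_t$ plus a Lipschitz function of $x_1,\dots,x_{t-1}$. So $\Phi_0$ is a bijection with Lipschitz inverse, and its zero is $\hat g=(g_1,\dots,g_{s-1})$. On the closed unit ball about $\hat g$ we have $\Phi_\zeta-\Phi_0=O(\zeta)$ uniformly. Brouwer's fixed point theorem, applied to $\Phi_0^{-1}\circ(\Phi_0-\Phi_\zeta)$, gives a zero of $\Phi_\zeta$ within $O(\zeta)$ of $\hat g$ for all small $\zeta>0$. Let $x(\zeta)\in\R^s$ be this zero together with $x_0=1$. Since $L_{i,0}(\zeta;x(\zeta))\to1$, all the forms $L_{i,t}(\zeta;\cdot)$ are nonnegative at $x(\zeta)$ for small $\zeta$.

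Along some sequence $\zeta_k\downarrow0$, the minima are attained by the same indices $i(1),\dots,i(s-1)$. By \eqref{eq:greedy},
\begin{equation}\label{eq:notstar}
i(s-1)\ne i_*.
\end{equation}
At $\zeta=0$, the $s-1$ forms $L_{i(t),t}$ are unit triangular in $x_1,\dots,x_{s-1}$. Their common kernel over $\R(\zeta)$ is therefore a line. Let $Q(\zeta)$ be a polynomial vector spanning it whose entries have no common factor, so that $Q(\zeta)\ne0$ for every $\zeta$. Triangularity gives $Q_0(0)\ne0$, and we take $Q_0(0)>0$. For large $k$, the vector $Q(\zeta_k)$ is a positive multiple of $x(\zeta_k)$. Hence each polynomial
\[
f_{i,t}(\zeta)=L_{i,t}(\zeta;Q(\zeta))
\]
is either identically zero or positive for all small $\zeta>0$.

\emph{Step 3: large $\zeta$.} We claim that some $f_{i,t}\not\equiv0$ has a positive root. Suppose not. Then the $\zeta$-extension $q^\zeta$ of $Q(\zeta)$ is admissible for every $\zeta>0$. Rescale it by a positive factor so that its largest absolute value on the window $W=\{-D-s+1,\dots,-D\}$ is $1$. For $\zeta\ge1$ and $t>-D$ we then have $|q_t^\zeta|\le1/\zeta$. Along a sequence $\zeta\to\infty$, the entries with $t\ge\min W$ converge to limits $\bar q_t$. These vanish for $t>-D$ and do not all vanish on $W$.

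For $t\ge-s+1$, the number $(q^\zeta w_i)_t$ involves only those entries. Passing to the limit and using \eqref{eq:ext}, we obtain
\[
(\bar qw_i)_t\ge0\quad(i\in I,\ t\ge-s+1),\qquad
(\bar qw_{i(t+s)})_t=0\quad(-s+1\le t\le-1).
\]
Let $\tau\in W$ be the last index with $\bar q_\tau\ne0$. Then $(\bar qw_i)_{\tau+D}=w_{i,D}\bar q_\tau\ne0$ for every $i\in I$. Since $-s+1\le\tau+D\le0$, this forces $\tau=-D$ and $\bar q_{-D}>0$. At $t=-1$ we find
\[
(\bar qw_i)_{-1}=w_{i,D}\,(\bar q_{-D-1}+\beta_i\bar q_{-D})\ge0\qquad(i\in I),
\]
with equality for $i=i(s-1)$. Thus $i(s-1)$ minimizes $\beta_i$. By (W2) it equals $i_*$, contradicting \eqref{eq:notstar}. This proves the claim.

\emph{Step 4: the pattern.} Let $\zeta_*$ be the least positive root of any $f_{i,t}\not\equiv0$, say of $f_{i',t'}$. Put $x^*=Q(\zeta_*)\ne0$. All $f_{i,t}(\zeta_*)$ are nonnegative, so the $\zeta_*$-extension of $x^*$ is admissible. Let
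\[
E=\{(i(t),t):1\le t<s\}\cup\{(i',t')\}.
\]
Then $T_E(\zeta_*)x^*=0$. Over $\R(\zeta)$, the first $s-1$ forms are independent and the last does not vanish on their kernel. Hence $\Delta_E\not\equiv0$.
\end{proof}

For example, let $I=\{1,2\}$ and $w_i=1+\omega_iz$ with $0<\omega_1<\omega_2$. The construction gives $s=2$, $x^*=(1,-\omega_1)$ and $\zeta_*=1/(\omega_1\omega_2)$.

\begin{lem}\label{lem:glue}
If $\zeta_*\ne1$ in Lemma~\ref{lem:periodic}, a certificate exists.
\end{lem}
\begin{proof}
Let $q^*$ be the $\zeta_*$-extension of $x^*$, and suppose first that $\zeta_*>1$. The sequence $q^*\mathbf 1_{t\ge0}$ decays exponentially, and it can violate admissibility only at positions $0\le t<D$. By P\'olya's theorem there is an admissible $q^\circ=(1+z)^N$ with $(q^\circ w_i)_t>0$ for all $i\in I$ and $0\le t\le D$. So for large $C$, the sequence
\[
q=q^*\mathbf 1_{t\ge0}+Cq^\circ
\]
is admissible. The set $J(q)$ contains no pair with $t<0$. For some $t_0$, it also contains no pair with $t\ge t_0$ and $(i,t\bmod s)\in E$.

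Let $V(q)$ be the vector space of all finitely supported $q'$ with $J(q')\subseteq J(q)$. We show that it has finite dimension. Since $w_{i,0}\ne0$, every $q'\in V(q)$ vanishes for $t<0$. Write $q'(z)=\sum_{t=0}^{s-1}z^ty_t(z^s)$ with a polynomial vector $y$. Then
\[
L_{i,t}(\zeta;y(\zeta))=\sum_j(q'w_i)_{t+js}\,\zeta^j,
\]
so the entries of $F=T_Ey$ have degree at most $t_0/s$. We have $\Delta_Ey=\operatorname{adj}(T_E)F$ and $\Delta_E\not\equiv0$. This bounds the degree of $y$ independently of $q'$, as required.

Suppose that $V(q)$ contains a nonzero admissible $q'$. Replace $q$ by $q-\tau q'$, where $\tau$ is the minimum of $(qw_i)_t/(q'w_i)_t$ over the finite nonempty set $J(q')$. The new sequence is admissible. Its set $J$ is contained in the old one and misses an element of $J(q')$, so $\dim V(q)$ drops. After finitely many replacements, no such $q'$ remains. Only finitely many entries have changed, so the final sequence is nonzero and decays exponentially. It is a certificate.

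If $\zeta_*<1$, start from $q^*\mathbf 1_{t\le0}$, which can violate admissibility only at $1\le t\le D$. The same argument applies with the two ends exchanged. The condition $w_{i,D}\ne0$ bounds the highest exponent of $q'$, and the adjugate identity bounds its lowest exponent.
\end{proof}

Since $\Delta_E(\zeta_*)=0$, the four lemmas together prove the following.

\begin{thm}\label{thm:lower}
Assume (W1), (W2), and $w_i(1)>0$ for all $i\in I$. Suppose that either
\begin{enumerate}
\item[(a)] some $w_i$ with $i\in I$ has a positive root, or
\item[(b)] none does, and $\Delta_E(1)\ne0$ for every pattern $E$ of period at most $s_0+1$ with $\Delta_E\not\equiv0$.
\end{enumerate}
Then there is $c>0$ such that, for every large $n$, some feasible right-hand side with entries in $\{0,1\}$ has $\gamma\ge e^{cn}$.
\end{thm}

\section{A Dichotomy for Generic Kernels}\label{sec:main}
Fix $l,d\ge1$ and the numbers of equalities and inequalities. We consider two families of kernels, matching the two methods of \cite{ZHN}.
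\begin{enumerate}
\item[(L)] All entries of $A_0,\dots,A_d$ are free.
\item[(LB)] There are $m_=\ge1$ equality rows, whose entries are free, and $A_\le(z)$ is the $l\times l$ identity matrix.
\end{enumerate}
Topology and measure refer to the Euclidean space of free entries.

\begin{thm}\label{thm:main}
Each family contains an open set $G$, with complement of Lebesgue measure zero, such that every $A\in G$ satisfies the following.
\begin{enumerate}
\item[(i)] If $m_=\ge l$ or \eqref{eq:Z} holds, then $\sup_nH_n(A)<\infty$.
\item[(ii)] Otherwise, there is $c>0$ with $H_n(A)\ge e^{cn}$ for all large $n$, and right-hand sides with entries in $\{0,1\}$ achieve this lower bound. If $A$ also has rational entries, then $\log H_n(A)=\Theta(n)$.
\end{enumerate}
\end{thm}
\begin{proof}
For $\rho>0$, let $A^\rho$ be the kernel with symbol $A(\rho z)$. In both families, $A\mapsto A^\rho$ is an invertible linear map of the free entries.

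\emph{Step 1: nondegeneracy.} Put $h=l$ in family (L) and $h=m_=$ in family (LB). Let $G_0$ be the set of kernels with these three properties:
\begin{itemize}
\item $A_=(z)$ has rank $\min(m_=,l)$ everywhere on the unit circle;
\item if $m\le l$, then $A(1)$ has full row rank;
\item if $m_=<l<m$, then (W1) and (W2) hold with $D=hd$ for every $I\subseteq I_\le$ of size $l+1-m_=$.
\end{itemize}
We show that $G_0$ is open and has null complement. The first property is open by compactness, and it is vacuous if $m_==0$. Otherwise, for almost every $A$, a fixed maximal minor of $A_=(z)$ is a nonzero polynomial. Then $A^\rho$ has the property for all but finitely many $\rho$, and Fubini's theorem shows that it holds almost everywhere. The second property is clearly open and holds almost everywhere.

The third property says that finitely many polynomials in the free entries are nonzero. They are the leading coefficients, resultants and discriminants, the values at $0$ and $1$, and the differences $w_{i,D-1}w_{j,D}-w_{j,D-1}w_{i,D}$. It suffices to show that none vanishes identically.

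For distinct $i,j\in I$, the polynomials $w_i$ and $w_j$ are, up to sign, two maximal minors of a free $(h+1)\times h$ matrix polynomial of degree $d$. In family (LB), identify bound rows with columns. That matrix is then the transpose of $A_=(z)$ restricted to the columns $i$, $j$ and the $m_=-1$ columns outside $I$. Order its rows so that the two minors delete the first and the last. Take $(z+1)^d$ on the diagonal, $(z+2)^d$ on the subdiagonal, and zeros elsewhere. The two minors are $(z+1)^D$ and $(z+2)^D$, which settles everything except the discriminants. For those, take an $h\times h$ diagonal matrix polynomial with $D$ distinct roots.

\emph{Step 2: the bounded case.} Let $A\in G_0$. If $m_=\ge l$, the equality rows of $M$ have full column rank, with smallest singular value bounded below uniformly in $n$. Hence $H_n$ is bounded. If $m_=<l$ and \eqref{eq:Z} holds, Theorem~\ref{thm:upper} applies. In that case \eqref{eq:Z} persists near $A$, because $A_=(1)$ has full row rank. So the kernels of $G_0$ in case (i) form an open set.

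\emph{Step 3: the set $I$.} Let $A\in G_0$, and suppose that $m_=<l$ and \eqref{eq:Z} fails. Then $m>l$, since otherwise $A(1)$ is surjective. By Motzkin's transposition theorem, there is $y$ with $A(1)^Ty=0$ and $0\ne y_\le\ge0$. Choose it so that the support $I$ of $y_\le$ is minimal.

If $|I|>l+1-m_=$, the dependencies among the rows $I_=\cup I$ of $A(1)$ form a space of dimension at least two. They are determined by their entries on $I$, so moving $y$ within this space would give a smaller nonempty support. If $|I|<l+1-m_=$, the rows $I_=\cup I$ extend to a set of $l$ rows whose determinant is one of the nonzero values at $1$ in (W1). They would then be independent. Thus $|I|=l+1-m_=$, and $y$ is proportional to $w(1)$. After changing the sign of $w$ if necessary, $w_i(1)>0$ for all $i\in I$. These inequalities, and hence the failure of \eqref{eq:Z}, persist on an open neighborhood $U\subseteq G_0$ of $A$.

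\emph{Step 4: excluding $\zeta_*=1$.} Suppose that some $w_i$ with $i\in I$ has a positive root. That root is simple, so after shrinking $U$, Theorem~\ref{thm:lower}(a) applies on all of $U$.

Otherwise, shrink $U$ so that no positive root appears, $i_*$ stays the same, and the coefficient of $z^{s_0}$ in $w_{j_*}/w_{i_*}$ stays negative. There are finitely many patterns $E$ of period $s\le s_0+1$. Regard each $\Delta_E$ as a polynomial in the free entries and $\zeta$. Replacing $z$ by $\rho z$ shows that $T_E(A^\rho;1)$ is obtained from $T_E(A;\rho^s)$ by multiplying rows and columns by powers of $\rho$. Hence, for some integer $\nu$ and all kernels $A$ in the family,
\[
\Delta_E(A^\rho;1)=\rho^\nu\Delta_E(A;\rho^s).
\]
So if $\Delta_E$ is not the zero polynomial, neither is $\Delta_E(\,\cdot\,;1)$. Remove from $U$ the zero sets of these finitely many nonzero polynomials. What remains is open, has full measure in $U$, and satisfies Theorem~\ref{thm:lower}(b).

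Let $G$ be the union of the open sets found in Steps 2 and 4. Countably many of the neighborhoods $U$ cover case (ii) in $G_0$, so the complement of $G$ is null.

\emph{Step 5: rational kernels.} After scaling, $M$ is an integer matrix whose rows have norm at most some $\varrho\ge1$ independent of $n$. A nonsingular square submatrix $N$ has order at most $nl$ and $|\det N|\ge1$. Hadamard's inequality gives $\norm{N^{-1}}\le nl\,\varrho^{nl}$. By Lemma~\ref{lem:dual}(a), $\log H_n=O(n)$.
\end{proof}

Some exceptional set is unavoidable. The symbol $A(z)=(1,-1)^T$, which describes two-sided bounds, fails \eqref{eq:Z} and has $H_n=1$.

\begin{cor}\label{cor:wendel}
In either family, let the free entries be independent standard Gaussians, with $m_=<l$ and $m_\le\ge1$. Almost surely, $H_n(A)$ is either bounded or grows at least exponentially, and
\[
\mathbb P\Big(\sup_nH_n(A)<\infty\Big)=2^{1-m_\le}\sum_{j=0}^{l-m_=-1}\binom{m_\le-1}j.
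\]
\end{cor}
\begin{proof}
Wendel's theorem \cite{Wen} states that the right-hand side is the probability that $m_\le$ independent standard Gaussian vectors in $\R^{l-m_=}$ lie in an open half-space through the origin. In family (L), conditionally on $A_=(1)$, the restrictions of the rows of $A_\le(1)$ to $\ker A_=(1)$ are such vectors up to a common scale. In family (LB), where $m_\le=l$, the space $\ker A_=(1)$ has the law of the range of an $l\times(l-m_=)$ Gaussian matrix, whose rows are such vectors. In both cases, \eqref{eq:Z} is the event that they lie in an open half-space. Now apply Theorem~\ref{thm:main}.
\end{proof}

This probability does not depend on $d$. As $l-m_=\to\infty$, it tends to $1$ if $m_\le/(l-m_=)$ has a limit below $2$, and to $0$ if the limit is above $2$. For TRK-LB, the exponential regime is therefore asymptotically $l/2<m_=<l$.

\section{Iteration Counts for TRK-L and TRK-LB}\label{sec:iter}
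Assume that no row slice of $\A$ is zero. Let $M_i=\bcirc(\A_{i::})$, and let $r_i(x)$ be the corresponding block of $r(x)$. The experiments in \cite{ZHN} use the step sizes $t_i=\alpha\norm{\A_{i::}}_F^2/\norm{M_i}^2$. With these, TRK-L draws $i$ with probability proportional to $\norm{\A_{i::}}_F^2$ and sets
\begin{equation}\label{eq:step}
x^{k+1}=x^k-\frac\alpha{\norm{M_i}^2}M_i^Tr_i(x^k).
\end{equation}
TRK-LB draws only equality rows, and it follows \eqref{eq:step} with the projection onto the bounds. We start it at a point satisfying the bounds. The contraction factor proved in \cite{ZHN} is $1-(2-\alpha)\min_it_i/(\gamma^2\norm\A_F^2)$. By Parseval's identity and the Cauchy--Schwarz inequality,
\[
\norm{\A_{i::}}_F^2\le\norm{M_i}^2\le(d+1)\norm{\A_{i::}}_F^2,
\]
which gives \eqref{eq:rate}. Thus $O(\gamma^2)$ iterations halve the root mean square distance, with a constant independent of $n$.

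Error bounds are known to be necessary for the linear convergence of gradient methods \cite{NNG}. The following version of that principle holds for every order of the rows.

\begin{thm}\label{thm:iter}
Let $a=\min_i\norm{\A_{i::}}_F$ and $0<\alpha<2$, and suppose that $\gamma\ge4$. For each of TRK-L and TRK-LB there is a starting point $x^0\notin\Omega$ such that, for every sequence of row indices,
\[
\dist(x^k,\Omega)\ge\tfrac12\dist(x^0,\Omega)\qquad\text{whenever}\qquad
k\le\frac{(2-\alpha)\,a^2}{64\,\alpha\,(1+\Lambda)^2}\,\gamma^2.
\]
\end{thm}
\begin{proof}
Choose $x$ with $\dist(x,\Omega)\ge\frac\gamma2\norm{r(x)}>0$. For TRK-L, take $x^0=x$. For TRK-LB, let $x^0$ be the projection of $x$ onto the bounds. In both cases $\norm{x^0-x}\le\norm{r(x)}$, so
\[
\dist(x^0,\Omega)\ge\frac\gamma4\norm{r(x)}\ge\frac\gamma{4(1+\Lambda)}\norm{r(x^0)}.
\]
For either kind of row, $\langle r_i(x^k),M_i(x^k-x^0)\rangle\ge\norm{r_i(x^k)}^2-\langle r_i(x^k),r_i(x^0)\rangle$. The projection onto the bounds does not increase the distance to $x^0$. Hence, with $h_i=\alpha/\norm{M_i}^2\le\alpha/a^2$,
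\begin{align*}
\norm{x^{k+1}-x^0}^2-\norm{x^k-x^0}^2
&\le-h_i(2-\alpha)\norm{r_i(x^k)}^2+2h_i\norm{r_i(x^k)}\norm{r_i(x^0)}\\
&\le\frac\alpha{(2-\alpha)a^2}\norm{r(x^0)}^2.
\end{align*}
Summing gives $\norm{x^k-x^0}\le\frac12\dist(x^0,\Omega)$ in the stated range of $k$.
\end{proof}

\noindent\textbf{Implications for convergence.}
In case (i) of Theorem~\ref{thm:main}, both methods reduce the expected squared distance by a factor $\epsilon$ in $O(\log(1/\epsilon))$ iterations, uniformly in $n$, the right-hand side and the starting point. In case (ii), there are right-hand sides with entries in $\{0,1\}$ and starting points for which one halving takes $e^{\Omega(n)}$ iterations, under any rule for choosing rows. The Gaussian tensor experiments in \cite{ZHN} have $m_==l=50$ and $m_==100>l=50$. The equalities alone determine the solution there, so those experiments do not probe the exponential regime.

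At the endpoint $\alpha=2$, each step is still nonexpansive and moves $x^0$ by at most $2\norm{r(x^0)}/a$. Therefore $\norm{x^k-x^0}\le2k\norm{r(x^0)}/a$, and at least a constant multiple of $\gamma$ iterations are needed.

\section{Applications in Image Deblurring}\label{sec:blur}
For an observation $\B$ with noise bounded by $\epsilon>0$, the formulation used in \cite{ZHN} is
\begin{equation}\label{eq:blur}
\B-\epsilon\le\A*\X\le\B+\epsilon,\qquad\X\ge0.
\end{equation}
This system fails \eqref{eq:Z}, but it is too structured for Theorem~\ref{thm:main} to apply. Here a decaying dependency can be written down directly.

Let the blur be separable and periodic in the third mode. Its symbol is $k(z)P$, where $P$ is a nonnegative $l\times l$ matrix with no zero row and $k(z)=\sum_{j=0}^dk_jz^j$ has positive coefficients. Put
\[
\theta=\min_{1\le j\le d}\frac{k_j}{k_{j-1}},\qquad
\theta'=\min_{1\le j\le d}\frac{k_{j-1}}{k_j},\qquad
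\lambda=\min\left\{\frac{\theta k_d}{k_0},\ \frac{\theta'k_0}{k_d}\right\}.
\]

\begin{thm}\label{thm:blur}
If the $k_j$ are not all equal, then $\lambda<1$. For every $n\ge d+2$, there are an image $\X^*$ with entries in $\{0,1\}$ and noise $\mathcal N$ with entries in $\{0,\pm\epsilon\}$ such that \eqref{eq:blur}, with $\B=\A*\X^*+\mathcal N$, has
\[
\gamma\ge\frac{\lambda^{-\lfloor(n-1)/(d+1)\rfloor}}{k_\star\norm P},\qquad k_\star=\max\{k_0,k_d\}.
\]
\end{thm}
\begin{proof}
The two numbers defining $\lambda$ have product $\theta\theta'\le1$. Equality holds only if the $k_j$ form a geometric progression. In that case the numbers are $\theta^{\pm(d+1)}$ with $\theta\ne1$. So $\lambda<1$.

Reversing the $k_j$ only permutes rows and columns, so we may assume that $\lambda=\theta k_d/k_0$. Put $s=d+1$ and $N=\lfloor(n-1)/s\rfloor$. Then
\[
(1-\theta z)k(z)=k_0(1-\lambda z^s)+f(z),\qquad f(z)=\sum_{j=1}^d(k_j-\theta k_{j-1})z^j.
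\]
The coefficients of $f$ are nonnegative, and $f_{j_0}=0$ for some $1\le j_0\le d$. Define
\[
\psi=\sum_{j=0}^{N-1}\lambda^jz^{js},\qquad y=(1-\theta z)\psi,\qquad u=k_0+f\psi.
\]
Then $u\ge0$ and $ky-u=-k_0\lambda^Nz^{Ns}$. All degrees here are below $n$.

In the first row slice, give the upper constraint at $t$ the multiplier $\max(y_t,0)$, and the lower constraint the multiplier $\max(-y_t,0)$. Give the nonnegativity constraint on pixel $(i,t)$ the multiplier $P_{1i}u_t$. The resulting $v\in K$ satisfies $\norm v\ge1$ and $\norm{M^Tv}\le k_0\norm P\lambda^N$, where $M$ is the matrix of \eqref{eq:blur}.

The rows $R(v)$ are independent. To see this, let $y'$ collect the signed coefficients of the blur rows in a dependency. It is supported on the positions $js$ and $js+1$ with $0\le j<N$, and $ky'$ vanishes wherever $u$ does. At the positions $(j+1)s$ and $js+j_0$, this gives
\[
k_0y'_{(j+1)s}+k_dy'_{js+1}=0,\qquad k_{j_0}y'_{js}+k_{j_0-1}y'_{js+1}=0\qquad(0\le j<N).
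\]
Since $y'_{Ns}=0$, downward induction gives $y'=0$. The coefficients of the nonnegativity rows then vanish as well.

Finally, let $\X^*$ be $0$ at the pixels with $P_{1i}u_t>0$ and $1$ elsewhere. Let $\mathcal N$ be $-\epsilon\operatorname{sign}(y_t)$ at position $t$ of the first row slice and $0$ elsewhere. Then $\X^*$ is feasible, and its active rows are exactly $R(v)$. Lemma~\ref{lem:dual}(b) gives the bound.
\end{proof}

For the $5\times5$ Gaussian blur with standard deviation $2$ used in \cite{ZHN}, we have $k_j\propto e^{-(j-2)^2/8}$ and $\lambda=e^{-3/8}$. So $\gamma$ can be as large as a constant times $e^{3n/40}$. The effect does not require an ill-conditioned blur. For $P=I$ and $k(z)=1+4z+z^2$, the blur has condition number at most $3$, and the exact formulation $\A*\X=\B$, $\X\ge0$ has $\gamma\le1/2$ for all $n$. Yet \eqref{eq:blur} has instances with $\gamma\ge4^{\lfloor(n-1)/3\rfloor}$ for every $\epsilon>0$.

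\section{Conclusions}\label{sec:concl}
For a generic fixed kernel, the worst-case tensor Hoffman constant is either bounded or at least exponential in the tube length, and so is the worst-case halving time of TRK-L and TRK-LB. When the equalities leave freedom in the solution, the sum of the frontal slices decides which occurs.

Our lower bounds concern the worst right-hand side and starting point, and the exponent $c$ depends on the kernel. We have not classified the kernels in the exceptional null set, and we do not know whether $n^{-1}\log H_n(A)$ converges. The growth rate for tensors with two or more convolution modes is also open.

\end{document}
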